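\documentclass[doublecol]{epl2}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{Resolution limit of time series motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\shorttitle{Resolution limit of time series motifs}
\institute{}

\abstract{
We determine how much ordinal information is carried by the time series motifs of Xie, Han and Zhou, for stationary series without ties and with finite motif densities. The profile of motifs of size $s\ge3$ determines the ordinal pattern probabilities of length $\lceil s/2\rceil$, and this length is optimal. Every consistent ordinal distribution of a given greater length that is close enough to uniform, and uniform at length $\lceil s/2\rceil$, occurs in a finitely dependent series with exactly the white-noise profile. Hence irreversibility in windows of length $d\ge3$ is always exposed by motifs of size $2d-1$, and can be hidden from all smaller motifs. We also find all linear identities between the motif frequencies, which leave $s!-(s-1)!-1$ degrees of freedom. The closure of the set of profiles is a tetrahedron for $s=3$ but, unlike its analogue for ordinal patterns, is not a polytope for any $s\ge11$. Finally, the triadic white-noise profile $(0.2,0.2,0.1,0.2,0.1,0.2)$ is attained by ergodic series whose three-point windows are arbitrarily close to maximally irreversible.
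}

\begin{document}
\maketitle

\section{Introduction}

A common way to summarize a time series is to count small configurations in it. Ordinal patterns record the ranks of successive data points \cite{BandtPompe,KellerSinn}. The horizontal visibility graph (HVG) records which points see each other over the intervening ones \cite{Luque}, and has been used to measure time irreversibility \cite{Lacasa}. Its sequential motifs \cite{Iacovacci} are formed by successive points, so they are functions of the ordinal patterns of the same length.

Xie, Han and Zhou combined visibility and rank in their time series motifs, which are forward paths in the HVG labelled by the ranks of their points \cite{XHZ}. They derived the triadic profile $(0.2,0.2,0.1,0.2,0.1,0.2)$ of independent data, and proposed the profile as a tool for classification and for detecting irreversibility. Their subsequent work uses it as a five-dimensional feature vector \cite{XHZ2}. A time series motif can join points that are arbitrarily far apart. One might therefore hope that motifs of size $s$ reveal at least as much as windows of length $s$.

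For ordinal patterns, the possible frequency vectors are known. Borga and Penaguiao proved that those of length $d$ form a polytope of dimension $d!-(d-1)!$, and that they impose no constraint on the frequencies of classical permutation patterns \cite{BP}. Bandt proved a related extension theorem for stationary ordinal distributions \cite{Bandt}. We know of no comparable result for time series motifs, even of size three.

In this Letter, we show that motifs of size $s$ resolve windows of length exactly $\lceil s/2\rceil$. We first derive linear identities that hold for all stationary series without ties and with finite motif densities. Our main construction then shows that, near white noise, these identities are the only constraints on the motif profile and the ordinal distribution taken together (Theorem~\ref{T:main}). Far from white noise, we find the whole region of triadic profiles (Theorem~\ref{T:triadic}) and a curved boundary for sizes $s\ge11$ (Theorem~\ref{T:curved}). We end with the consequences for classification and irreversibility.

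\section{Constructing time series motifs of any size}

Throughout, a \emph{series} is a strictly stationary real sequence $(x_t)_{t\in\mathbb Z}$ that almost surely has no ties. \emph{White noise} means independent variables with a common continuous distribution. A \emph{word} is a finite sequence of distinct numbers, and its \emph{pattern} is the permutation formed by their ranks.

Two times $i<j$ \emph{see} each other if
\begin{equation}
 x_t<\min(x_i,x_j)\quad\text{for all } i<t<j .
\end{equation}
A \emph{motif} of size $s$ is a set of times $i_1<\dots<i_s$ in which each one sees the next. Its pattern is that of $(x_{i_1},\dots,x_{i_s})$. For $s=3$ this is the definition of ref.~\cite{XHZ}, whose motifs $M_1,\dots,M_6$ have the patterns $123$, $132$, $213$, $231$, $312$ and $321$.

The \emph{density} $n_\pi$ is the expected number of motifs with pattern $\pi$ that start at time $0$. By stationarity, we may equally anchor the motif at any other of its points. When the densities of size $s$ are finite, the \emph{profile} of size $s$ is
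\begin{equation}
 f_\pi=n_\pi\Big/\sum_{|\sigma|=s}n_\sigma ,\qquad |\pi|=s .
\end{equation}
For an ergodic series, $f_\pi$ is the almost sure limit of the observed frequency of $\pi$.

A \emph{window} is a set of successive times. The \emph{ordinal probability} $p_\tau$ is the probability that a given window of length $|\tau|$ has pattern $\tau$.

For a function $F$ on the patterns of one size, we write $n(F)=\sum_\pi F(\pi)n_\pi$. We apply $F$ to a word by applying it to the pattern of the word.

\section{Motif profiles of stationary time series}

\subsection{Occurrence of motifs in white noise}

Take the data uniform on $(0,1)$ and put $u=1-x$. Given the values of two successive points of a motif, summing over the length of the gap between them gives the factor $1/\max(u_i,u_{i+1})$. The white-noise density $n^*_\pi$ is the integral of the product of these factors over the region with pattern $\pi$.

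Integrate from the highest point to the lowest. The $j$th integration produces the power $u^{c_j}$ and the factor $1/c_j$, where $c_j(\pi)$ is the number of runs of adjacent positions occupied by the $j$ highest entries of $\pi$. Hence
\begin{equation}
 n^*_\pi=\prod_{j=1}^{s}\frac1{c_j(\pi)}<\infty .
 \label{E:white}
\end{equation}
For $s=3$ this gives $(1,1,\frac12,1,\frac12,1)$, in agreement with ref.~\cite{XHZ}. The ordinal probabilities of white noise are $p^*_\tau=1/|\tau|!$.

\subsection{Relations between motifs of different sizes}

Almost surely, every point of a series has a higher point on each side. Indeed, $\sup_{u\ge t}x_u$ is stationary and non-increasing in $t$, and is therefore constant. If it were attained, Poincar\'e recurrence would produce a tie. The same argument applies to the past.

Each point thus sees exactly one higher point on each side, namely the nearest one. For a function $G$ on patterns of size $j\ge1$, define
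\begin{align}
 (\cR G)(x_1,\dots,x_{j+1})&=G(x_1,\dots,x_j)\,\ind[x_j<x_{j+1}],\nonumber\\
 (\cL G)(x_1,\dots,x_{j+1})&=G(x_2,\dots,x_{j+1})\,\ind[x_1>x_2].\nonumber
\end{align}
These two operators commute. Every motif has a unique upward extension at each end, so
\begin{equation}
 n(\cR G)=n(G)=n(\cL G).
 \label{E:ext}
\end{equation}
Starting from $n_1=1$, we obtain $n_{12\cdots s}=n_{s\cdots21}=1$. Consequently, the profile of size $s$ determines all densities of size $j\le s$:
\begin{equation}
 n_\pi=\frac{f_\pi}{f_{12\cdots s}}\quad(|\pi|=s),\qquad n(G)=n(\cR^{s-j}G).
 \label{E:down}
\end{equation}

\subsection{Relations between motifs and ordinal patterns}

Suppose that $i$ sees $j>i+1$. Exactly one time $t$ between them sees both, namely the position of the highest intermediate value, and it is lower than both. Conversely, if $i<t<j$ and $t$ sees both $i$ and $j$ and is lower than both, then $i$ sees $j$.

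Let $\tau$ have length $m$, and let $S$ be a subset of its $m-1$ gaps. Denote by $\tau[S]$ the set of patterns obtained from $\tau$ by inserting, in each gap of $S$, one entry lower than both of its neighbours. By the preceding observation, the motifs with a pattern in $\tau[S]$ correspond bijectively to the motifs with pattern $\tau$ whose gaps in $S$ are nonempty. A window is a motif with all gaps empty, so inclusion--exclusion gives
\begin{equation}
 p_\tau=\sum_{S}(-1)^{|S|}\sum_{\pi\in\tau[S]}n_\pi .
 \label{E:IE}
\end{equation}
This involves only motifs of size at most $2m-1$, and is valid when their densities are finite. For $m=2$ it reads $p_{12}=1-n_{213}$. Thus $n_{213}=p_{21}$ is simply the probability of a downward step.

\section{Motif profiles near white noise}

We now show that these relations are complete. Call a distribution on patterns of length $d$ \emph{consistent} if its first $d-1$ entries and its last $d-1$ entries have the same pattern distribution. It then has a well-defined marginal of each smaller length. Call a series \emph{finitely dependent} if its past and future are independent when separated by some fixed lag. Such a series is ergodic.

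\begin{theorem}\label{T:main}
Let $s\ge3$, $m=\lceil s/2\rceil$ and $d\ge m$. For every series with finite densities of size $s$, the vectors $n=(n_\pi)_{|\pi|=s}$ and $p=(p_\tau)_{|\tau|=d}$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] $n_{12\cdots s}=1$, and $n(\cR G)=n(\cL G)$ for every $G$ of size $s-1$.
\item[(ii)] $p$ is a consistent distribution.
\item[(iii)] The marginal of $p$ of length $m$ is given by eqs.~(\ref{E:down}) and (\ref{E:IE}).
\end{enumerate}
Conversely, there is $\delta=\delta(s,d)>0$ such that every pair $(n,p)$ that satisfies (i)--(iii) and lies within distance $\delta$ of $(n^*,p^*)$ belongs to a finitely dependent series with standard normal marginal distribution.
\end{theorem}

The first part has been proved, since $2m-1\le s$. For the converse, we rearrange short stretches of white noise in such a way that the unwanted effects cancel exactly.

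\subsection{Rearranging framed words}

Put $K=\max(s,d)$. The \emph{framed word} $\hat w$ consists of $K$ decreasing entries, then a nonempty word $w$, then $K$ increasing entries. All $2K$ frame entries are higher than those of $w$, and the right frame is higher than the left frame. When $\hat w$ occupies a window of a series, it has two properties.

\emph{(a) Every motif of size at most $s$, and every window of length at most $d$, that meets $w$ lies inside $\hat w$.} An entry of $w$ sees only entries of $w$ and the two innermost frame entries. Looking outwards, each frame entry except the outermost sees only the adjacent one.

\emph{(b) Visibility between points outside $w$ does not depend on $w$.} Suppose that $w$ lies between two such points. Either they are the innermost frame entries, which see each other, or an innermost frame entry also lies between them and is higher than all of $w$.

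Let $\Phi(w)$ be the vector that counts, by pattern, the motifs of size at most $s$ and the windows of length at most $d$ in $\hat w$ that meet $w$. Define
\begin{equation}
 V=\mathrm{span}\{\Phi(w)-\Phi(w'):\ |w|=|w'|\}.
\end{equation}
The \emph{statistics} of a series are the corresponding vector of densities and ordinal probabilities.

\begin{lemma}\label{L:realize}
For every sufficiently small $v\in V$, there is a finitely dependent series with standard normal marginal whose statistics are those of white noise plus $v$.
\end{lemma}

\pf Choose a basis $v_i=\Phi(w_i)-\Phi(w_i')$, $1\le i\le q$, of $V$, with $|w_i|=|w_i'|$. Let $B=\max_i|\hat w_i|$ and fix numbers $\varepsilon_i\in[-1,1]$.

Start from Gaussian white noise, and mark each time independently with probability $1/2$. Call a marked time a \emph{site} if the next $B-1$ times are unmarked. The windows of length $B$ that begin at sites are disjoint. Give each site an independent uniform label $i\in\{1,\dots,q\}$.

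If the data at the site begin with the pattern of $\hat w_i'$, permute the inner values into the pattern of $w_i$ with probability $\max(\varepsilon_i,0)$. If they begin with the pattern of $\hat w_i$, make the opposite change with probability $\max(-\varepsilon_i,0)$.

By (a) and (b), the effects of different sites add, and the statistics change by exactly
\begin{equation}
 \sum_{i=1}^q\frac{2^{-B}}{q\,|\hat w_i|!}\,\varepsilon_i v_i .
\end{equation}
These vectors fill a neighbourhood of $0$ in $V$. The new series is a shift-invariant function of finite range of an independent sequence, so it is stationary and finitely dependent. Values have only been permuted over bounded distances, so the marginal distribution is unchanged. \eop

In particular, every vector in $V$ satisfies the homogeneous form of each linear identity that holds for all series with finite densities.

\subsection{Cancelling the smaller motifs}

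Let $x=(x_1,\dots,x_k)$ be a word with $k\ge3$. A \emph{valley} is an entry lower than each of its neighbours in $x$, where an end has only one neighbour. Fix $\bar b>\bar a>\max_i x_i$. We attach the following \emph{switches} to $x$:
\begin{itemize}
\item each valley may be deleted;
\item $x_1$ may be raised to $\bar a$, if it is not a valley;
\item $x_k$ may be raised to $\bar b$, if it is not a valley.
\end{itemize}
For a set $A$ of switches, let $x^A$ be the resulting word. Let $x^A_+$ be $x^A$ followed by $K$ fixed increasing entries above $\bar b$. Put
\begin{equation}
 \Gamma(x)=\sum_A(-1)^{|A|}\,\Phi(x^A_+).
\end{equation}

\begin{lemma}\label{L:switch}
The vector $\Gamma(x)$ belongs to $V$, and its motif components of size less than $k$ vanish. If $k\le s$, the pairing of its motif component of size $k$ with a function $F$ equals $\sum_A(-1)^{|A|}F(x^A)$, where $A$ now ranges only over sets of raising switches.
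\end{lemma}

\pf Motifs that lie entirely in the frame are the same for all $A$ and cancel, so we may count all motifs of the framed words. Label the entries of the framed word for $A=\emptyset$. Fix a set $J$ of at most $k$ labels, and consider its total contribution.

No two valleys are adjacent. A valley that is present is therefore lower than both of its neighbours for every $A$, and has no effect on the visibility between other points. If $J$ omits a valley, its contributions cancel in pairs on toggling that valley.

Now let $J$ contain all valleys. Only sets $A$ without deletions contribute, and for these the local minima of the framed word are exactly the valleys of $x$. If two successive points of a motif have a nonempty gap, the lowest entry of that gap is a local minimum. Hence $J$ is a motif if and only if it is a window.

If this window omits $x_1$, then $x_1$ is not a valley, and the contributions cancel on toggling its raise. The same holds for $x_k$. The only remaining case is that $J$ consists of exactly the $k$ entries of $x$, which gives the stated formula.

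It remains to show that $\Gamma(x)\in V$. If there is a raising switch, toggling it pairs words of equal length and opposite sign, and we are done. Otherwise both ends are valleys, so there are at least two switches, all of them deletions.

Let $\iota_l$ be the increasing word of length $l$. Modulo $V$, we have $\Phi(x^A_+)\equiv\Phi(\iota_{k+K-|A|})$. For $l\ge K$, the difference $\Phi(\iota_{l+1})-\Phi(\iota_l)$ does not depend on $l$. Indeed, a new minimum at the front adds one increasing window of each length. It also adds the motifs through that minimum, which use only the left frame and the next $s-1$ entries. Thus, modulo $V$, $\Phi(x^A_+)$ is an affine function of $|A|$. Its alternating sum over two or more switches vanishes. \eop

\subsection{Prescribing the motif densities}

We now prove the converse in Theorem~\ref{T:main}. Let $(n,p)$ satisfy (i)--(iii), and define the smaller densities by $n(G)=n(\cR^{s-j}G)$. Both equalities in eq.~(\ref{E:ext}) then hold for every $G$ of size $j<s$, because
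\begin{equation}
 n(\cL G)=n(\cL\cR^{s-j-1}G)=n(\cR^{s-j}G)=n(G).
\end{equation}
Complete $p$ by its marginals. Let $\Delta$ be the resulting vector minus the statistics of white noise. By Lemma~\ref{L:realize}, it suffices to show that $\Delta\in V$.

The motif components of $\Delta$ of sizes $1$ and $2$ vanish. Suppose that $3\le k\le s$, and that some $v\in V$ agrees with $\Delta$ on all motifs of size less than $k$. By eq.~(\ref{E:ext}), the component $e$ of $\Delta-v$ of size $k$ satisfies
\begin{equation}
 e(\cR G)=e(\cL G)=0\quad\text{for all $G$ of size $k-1$}.
 \label{E:res}
\end{equation}

We claim that $e$ is a linear combination of the components of size $k$ of the vectors $\Gamma(x)$ with $|x|=k$. Let $F$ annihilate all of these components. Write $x=(a,y,b)$, where $y=(x_2,\dots,x_{k-1})$, and put $\chi=\ind[a>x_2]$ and $\chi'=\ind[x_{k-1}<b]$. Lemma~\ref{L:switch} gives
\begin{align}
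 F(a,y,b)={}&\chi\,\big[F(\bar a,y,b)-\chi'F(\bar a,y,\bar b)\big]\nonumber\\
 &+\chi'F(a,y,\bar b).
\end{align}
The bracket depends only on the pattern of $(y,b)$, and $F(a,y,\bar b)$ depends only on the pattern of $(a,y)$. So $F=\cL H+\cR G$ for some $H$ and $G$, and $e(F)=0$ by eq.~(\ref{E:res}). This proves the claim.

Adding this combination of the $\Gamma(x)$ to $v$ corrects size $k$ and leaves the smaller sizes unchanged. By induction, we obtain $v\in V$ that agrees with $\Delta$ on all motifs of size at most $s$.

\subsection{Prescribing the ordinal probabilities}

By (iii) and eq.~(\ref{E:IE}), this $v$ also agrees with $\Delta$ on all windows of length at most $m$. Let $m<l\le d$, and suppose that we have agreement on all windows of length less than $l$.

Take any word $(a,y,b)$ of length $l$. Form $x$ by inserting, in each of its $l-1$ gaps, an entry lower than the whole word. The valleys of $x$ are the inserted entries, and both ends can be raised. Since
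\begin{equation}
 |x|=2l-1\ge2m+1>s ,
\end{equation}
Lemma~\ref{L:switch} shows that \emph{all motif components of $\Gamma(x)$ vanish}.

Next consider the windows, for a fixed set of deletions. A window that omits one end of $x$ cancels on toggling the raise of that end. A window of length at most $l$ contains both ends only if its length is $l$ and all valleys have been deleted. Hence the window components of $\Gamma(x)$ of length less than $l$ vanish. The component of length $l$ pairs with a function $F$ to give, up to sign,
\begin{equation}
 F(a,y,b)-F(\bar a,y,b)-F(a,y,\bar b)+F(\bar a,y,\bar b).
 \label{E:four}
\end{equation}

If expression~(\ref{E:four}) vanishes for all $(a,y,b)$, then $F$ is the sum of a function of the pattern of $(a,y)$ and a function of the pattern of $(y,b)$. Such an $F$ annihilates the window component of length $l$ of $\Delta-v$, because both of its marginals of length $l-1$ are zero.

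That component is therefore a linear combination of the corresponding components of these $\Gamma(x)$. We can correct it without changing any motif component or any shorter window component. Induction up to $l=d$ gives $\Delta\in V$, which completes the proof of Theorem~\ref{T:main}. \eop

\section{Motif profiles far from white noise}

Let $\cF_s$ be the closure of the set of profiles of size $s$ of all series with finite densities of that size. It is convex, since mixing two stationary laws mixes their densities.

To reach its boundary, we use the following \emph{insertion series}, with $K=s$. Take white noise with values in $(2,3)$, and insert a framed word after each of its points. The inner words are drawn independently from a distribution on words of one fixed length $h$. The inner values are independent uniform samples from $(0,1)$, and the frame values from $(1,2)$, arranged in the required order. Finally, shift the origin uniformly over a period of length $h+2K+1$.

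The result is stationary and ergodic. By (a) and (b), its motif densities of size at most $s$ are
\begin{equation}
 n=\frac{\Ex\,\Phi(w)+\Phi_0}{h+2K+1},
 \label{E:insert}
\end{equation}
where we keep only the motif components of $\Phi$. The vector $\Phi_0$ counts the motifs per period that avoid all inner words, and it does not depend on these words or on $h$.

Moreover, $\Phi_0$ is finite. A motif without a noise point lies in a single framed word. In any other motif, the noise points form a motif of the noise series, and the remaining points lie in the framed words adjacent to them. Each noise motif thus accounts for boundedly many motifs counted by $\Phi_0$, and eq.~(\ref{E:white}) applies.

\subsection{Triadic motifs}

\begin{theorem}\label{T:triadic}
The region $\cF_3$ is the tetrahedron of probability vectors with
\begin{equation}
 f_{123}=f_{321}=f_{213}+f_{312}.
 \label{E:tetra}
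\end{equation}
For every $\varepsilon>0$, there is an ergodic series with triadic profile exactly $(0.2,0.2,0.1,0.2,0.1,0.2)$ and with $p_{132}+p_{213}>1-\varepsilon$.
\end{theorem}

Time reversal turns $132$ and $213$ into $231$ and $312$. So the three-point ordinal distribution of this series is at total variation distance more than $1-2\varepsilon$ from that of its reversal.

\medskip
\pf Condition (i) for $s=3$ gives eq.~(\ref{E:tetra}). Together with $n_{213}=p_{21}$, it shows that the triadic densities are
\begin{equation}
 (1,\ n_{132},\ p_{21},\ n_{231},\ p_{12},\ 1).
 \label{E:triadic}
\end{equation}
The vertices of the tetrahedron are $\frac13(1,0,1,0,0,1)$, $\frac13(1,0,0,0,1,1)$, and the unit vectors of $132$ and $231$.

A frame entry cannot be the highest point of a motif $132$ or $231$. Hence the corresponding components of $\Phi(w)$ count just the motifs inside $w$. Insertion series built from long decreasing or increasing words therefore approach the first two vertices. The word
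\begin{equation}
 U_l=(l,\dots,2,1,\ 2l+1,\ l+1,l+2,\dots,2l)
\end{equation}
has $l^2$ motifs $132$ and no motif $231$. By eqs.~(\ref{E:insert}) and (\ref{E:triadic}), $U_l$ and its reversal give the other two vertices as $l\to\infty$. Convexity proves the first assertion.

For the second, consider the rising zigzag
\begin{equation}
 Z_l=(1,\ l+2,\ 2,\ l+3,\ \dots,\ l,\ 2l+1,\ l+1).
\end{equation}
All its windows of length three have pattern $132$ or $213$. It contains $l$ motifs $132$ and $l-1$ motifs $231$.

Insert $U_l$ with probability $\theta$, its reversal with probability $\theta'$, and $Z_l$ otherwise. Each of these words has $l$ upward and $l$ downward steps, and the rest of a period is also balanced. Thus $p_{12}=p_{21}=1/2$. By eq.~(\ref{E:insert}), the conditions $n_{132}=n_{231}=1$ read
\begin{align}
 (1-\theta-\theta')\,l+\theta\,l^2&=2l+c,\nonumber\\
 (1-\theta-\theta')(l-1)+\theta'l^2&=2l+c',
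\end{align}
with constants $c$ and $c'$ that do not depend on $l$. For large $l$, this linear system has a solution in which both $\theta$ and $\theta'$ equal $1/l+O(1/l^2)$. The densities are then exactly those of white noise, while $p_{132}+p_{213}=1-O(1/l)$. \eop

\subsection{Larger motifs}

Away from white noise, linear conditions eventually cease to describe the region. The reason is that a high point multiplies the paths arriving at it by the paths leaving it. We exploit this through the classical idea of comparing rotation numbers by counting crossings of orbits.

\begin{theorem}\label{T:curved}
For every $s\ge11$, the region $\cF_s$ is not a polytope.
\end{theorem}

\pf \emph{Three statistics.} Let $v_1,\dots,v_\ell$ be the lower points that time $0$ sees on its left, and $u_1,\dots,u_r$ those on its right. Both lists are numbered outwards, so their heights increase. We have $\Ex\ell=n_{12}=1$ and $\Ex r=n_{21}=1$.

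Let $y_a$ be the highest value strictly between $v_a$ and $v_{a+1}$, or $-\infty$ if that gap is empty. Define $z_b$ in the same way from $u_b$ and $u_{b+1}$. For $1\le a\le\ell-2$ and $1\le b\le r-2$, put
\begin{align}
 \xi_a&=\ind[y_{a+1}<y_a],\qquad \eta_b=\ind[z_{b+1}<z_b],\nonumber\\
 D_{ab}&=\xi_a-\eta_b+\ind[y_a<z_b]-\ind[y_{a+1}<z_{b+1}].
\end{align}
With sums taken over these pairs $(a,b)$, define
\begin{align}
 Q_0&=2+\Ex\sum(\xi_a\eta_b+|D_{ab}|),\nonumber\\
 Q_1&=\Ex\sum(\xi_a+\eta_b),\qquad Q_2=\Ex\sum1 .
\end{align}

These are linear functions of the densities of size $s$. To see this, note that the sets $(v_{a+2},v_{a+1},v_a,0,u_b,u_{b+1},u_{b+2})$ are exactly the motifs of size seven that have their maximum in the middle, at time $0$, and whose other heights increase outwards on each side. Each summand depends only on the order of four gap heights.

As in the derivation of eq.~(\ref{E:IE}), any function $g$ of the height of a gap equals
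\begin{equation}
 g(-\infty)+\sum_t\,[\,g(x_t)-g(-\infty)\,],
\end{equation}
where $t$ ranges over the points in the gap that see both of its ends. There is at most one such point. Applying this to the four gaps expresses the $Q_i$ through densities of size at most $11$. By eq.~(\ref{E:down}) and $n_{12\cdots s}=1$, the vector $Q=(Q_0,Q_1,Q_2)$ is a homogeneous linear function of $(n_\pi)_{|\pi|=s}$.

\emph{A family of inequalities.} Suppose that $\ell,r\ge3$. Put $P=(\ell-2)(r-2)$, and let $\alpha$ and $\beta$ be the averages of the $\xi_a$ and of the $\eta_b$. The last two terms of $D_{ab}$ telescope along the diagonals of the rectangle of indices, of which there are fewer than $\ell+r$. Hence
\begin{equation}
 \sum|D_{ab}|\ge P\,|\alpha-\beta|-(\ell+r).
\end{equation}
For every $\omega\in[0,1]$, we also have
\begin{align}
 \sum(\xi_a-\omega)(\eta_b-\omega)&=P(\alpha-\omega)(\beta-\omega)\nonumber\\
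 &\ge-P\,|\alpha-\beta| .
\end{align}
So the two sums together are at least $-(\ell+r)$, which is trivially true also when they are empty. Taking expectations gives
\begin{equation}
 \Lambda_\omega(Q):=Q_0-\omega Q_1+\omega^2Q_2\ge0 .
 \label{E:ineq}
\end{equation}

\emph{Asymptotic equality.} Fix an irrational $\omega\in(0,1)$. Let $y_a=\{a\omega\}$ and $z_b=\{b\omega+\gamma\}$, where braces denote fractional parts and $\gamma$ is chosen to avoid ties.

Build a word with a central maximum and, on each side, $l+2$ entries that exceed $1$ and increase outwards. Separate these entries by $y_1,\dots,y_{l+1}$ on the left and by $z_1,\dots,z_{l+1}$ on the right, in outward order. This word has length $h=4l+7$.

Here $y_{a+1}=y_a+\omega-\xi_a$ and $z_{b+1}=z_b+\omega-\eta_b$. The quantity $y-z+\ind[y<z]=\{y-z\}$ is unchanged when both indices advance by one, so $D_{ab}=0$. Moreover, $\sum_a\xi_a$ and $\sum_b\eta_b$ both equal $l\omega+O(1)$.

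In the insertion series of this word, every other inner or frame entry has $\min(\ell,r)\le1$ and contributes nothing. The noise points contribute $O(1)$ per period, because their expected product $\ell r$ is a sum of components of $\Phi_0$. Therefore
\begin{equation}
 \frac{h+2K+1}{l^2}\,Q\longrightarrow(\omega^2,2\omega,1)\qquad(l\to\infty).
\end{equation}

If $\cF_s$ were a polytope, the image under $Q$ of the cone over $\cF_s$ would be a closed cone with finitely many nonzero generators. All generators would satisfy inequality~(\ref{E:ineq}). The cone would contain $(\omega^2,2\omega,1)$, at which $\Lambda_\omega$ vanishes, so $\Lambda_\omega$ would vanish at some generator. But a nonzero vector annihilates $\Lambda_\omega$ for at most two values of $\omega$, while there are infinitely many irrational $\omega\in(0,1)$. This is a contradiction. \eop

\section{Applications to classification and irreversibility}

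In this section, profiles are those of series with finite densities of the size in question.

\subsection{Number of independent features}

\begin{corollary}\label{C:dim}
For $s\ge3$, the region $\cF_s$ has dimension $s!-(s-1)!-1$, and the white-noise profile lies in its relative interior. Every affine identity between the frequencies of size $s$ follows from $\sum_\pi f_\pi=1$ and $f(\cR G)=f(\cL G)$.
\end{corollary}

\pf Let $n$ satisfy (i) and be close to $n^*$. The first step of the proof of Theorem~\ref{T:main} gives a vector of $V$ with motif component $n-n^*$, which can be chosen linearly in $n-n^*$. By Lemma~\ref{L:realize}, $n$ is attained.

It remains to show that the $(s-1)!$ equations $n(\cR G)=n(\cL G)$ are independent. Suppose that $\cR G=\cL G$. Appending a new maximum $\bar b$ to a word gives
\begin{equation}
 G(x_1,\dots,x_{s-1})=\ind[x_1>x_2]\,G(x_2,\dots,x_{s-1},\bar b).
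\end{equation}
Iterating, we reach a word that starts with an upward step. Hence $G=0$. \eop

The triadic profile therefore has three degrees of freedom in the stationary limit, and the profile of size four has $17$. For reversible series only one triadic parameter remains, since eq.~(\ref{E:tetra}) then gives $f_{213}=f_{123}/2$ and $f_{132}=(1-3f_{123})/2$.

\subsection{Resolution of ordinal statistics}

\begin{corollary}\label{C:res}
Let $s\ge3$. A linear combination of ordinal probabilities is determined by the profile of size $s$ if and only if it coincides, on all series, with a linear combination of the ordinal probabilities of length $\lceil s/2\rceil$.
\end{corollary}

\pf Sufficiency follows from eqs.~(\ref{E:down}) and (\ref{E:IE}). For necessity, write the statistic in terms of one length $d\ge m$, and apply Theorem~\ref{T:main} with $n=n^*$. The statistic must annihilate every consistent perturbation of $p^*$ whose marginal of length $m$ is zero. It is therefore a linear combination of the consistency relations and the probabilities of length $m$. \eop

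For example, the density of local maxima is determined by motifs of size five, but not by those of size three or four.

The limitation also runs in the other direction. Taking $s=3$ and $p=p^*$ in Theorem~\ref{T:main}, we can vary $n_{132}$ and $n_{231}$ independently near $1$ while all ordinal patterns of any given length remain equally likely.

\subsection{Time irreversibility}

\begin{corollary}\label{C:irr}
Let $d\ge3$. If the ordinal distribution of length $d$ changes under time reversal, then so does the profile of size $2d-1$. However, there is a finitely dependent series with standard normal marginal whose ordinal distribution of length $d$ changes under time reversal, and whose profiles of all sizes up to $2d-2$ equal those of white noise.
\end{corollary}

\pf The first claim follows by applying eq.~(\ref{E:IE}) to the series and to its reversal.

For the second, let $\sigma=(1,3,4,\dots,d,2)$ and $\sigma'=(2,3,\dots,d,1)$. Their first $d-1$ entries have the same pattern, and so do their last $d-1$ entries. Starting from $p^*$, move a small mass from $\sigma'$ to $\sigma$. The resulting distribution is consistent, is uniform at length $d-1$, and gives $\sigma$ more mass than its reversal. Apply Theorem~\ref{T:main} with $s=2d-2$ and $n=n^*$. \eop

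\section{Conclusion}

In this Letter, we have found the resolution limit of time series motifs for stationary series without ties and with finite densities. Motifs of size $s$ recover the ordinal distribution of length $\lceil s/2\rceil$. Near white noise they impose no further constraint on longer windows. In the worst case, detecting an irreversibility of $d$-point windows, $d\ge3$, thus requires motifs of size $2d-1$, and that size suffices. Since ordinal patterns of a fixed length do not determine even the triadic profile, the two methods provide complementary features.

These results concern limiting frequencies, and not their fluctuations in finite samples. The neighbourhood in Theorem~\ref{T:main} depends on $s$ and $d$, and we have not tried to make it large, although Theorem~\ref{T:triadic} shows that triadic motifs can miss a nearly maximal irreversibility. Whether $\cF_s$ is a polytope for $4\le s\le10$ remains open.

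\end{document}
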